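# Online Budgeted Social Choice: A Short Proof by Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of irrevocably choosing $k$ out of $m$ candidates for $n$ agents who arrive in random order. The main theorem of Oren and Lucier (2014) states that running the greedy algorithm on an initial sample is $(1-(1-\frac1k)^k-o(1))$-competitive for every positional scoring rule, provided that $m<n^{1/3-\epsilon}$.

We give a short proof of this theorem, for the same algorithm and under the same hypotheses, that invokes no outside result. In place of two-sided uniform convergence and Hoeffding's inequality for sampling without replacement, it uses one observation: $r$ given agents all fall in a sample of size $t$ with probability at most $(t/n)^r$. With a different sample size, the same proof covers all $m=o(n/\log n)$.

## Introduction

Imagine a café with room for $k$ dishes on its menu, where a dish cannot be withdrawn once it is listed. The owner listens to her first few customers, writes the menu that suits them, and serves it to everyone who follows. Her risk is that the menu looks better than it is, because it was chosen to please the very people on whom it was tested.

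Oren and Lucier (2014) formalized this situation as *online budgeted social choice*. We consider two of their input models:

- **Adversarial model:** both the preferences and their order are fixed in advance by an adversary.
- **Random order model:** an adversary fixes the preferences, which are then shuffled uniformly.

Their main theorem shows that the owner's strategy succeeds in the second model. Its proof shows that, with high probability, the sample estimates every menu's average score to within a small additive error, from above and from below. This rests on Hoeffding's inequality for sampling without replacement. The classical proof of that inequality combines the exponential moment method, Hoeffding's lemma, and a convexity comparison between sampling with and without replacement.

**Results** We prove the theorem (Theorem 3 below) without these tools. Before the agents are shuffled, each possible menu names a few random *witnesses*, choosing agents in proportion to how much they like it. It is unlikely that any menu finds all of its witnesses in the sample. Yet a menu that the sample overrates has a much better chance of doing so. Comparing the two probabilities bounds the owner's risk. No lower tail estimate is needed, since the optimal menu enters only through its expected sample score.

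The argument yields an explicit bound for every sample size. Tuning that size makes the $o(1)$ term at most $5(m\ln(mn)/n)^{1/3}$.

Independently of this, we give a short proof of the companion impossibility result for the adversarial model, with the bound $O(1/\log m)$ in place of $O(\log\log m/\log m)$.

## Related Work

The offline objective goes back to Chamberlin and Courant (1983). Lu and Boutilier (2011) observed that the greedy guarantee of Nemhauser, Wolsey, and Fisher (1978) applies to it. We include the standard argument for completeness. The online model, the algorithm and the statement of Theorem 3 are due to Oren and Lucier (2014).

Later work on choosing committees from sampled voters also relies on concentration inequalities. Dey, Talmon, and van Handel (2017) apply Hoeffding's inequality to each committee. Kehne (2026) determines the sample complexity of additive coverage maximization, and also analyzes greedy rules that draw a fresh sample in every round.

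The idea of bounding a tail probability by testing a few random coordinates comes from the combinatorial proofs of the Chernoff bound by Impagliazzo and Kabanets (2010), Linial and Luria (2014), and Hązła and Holenstein (2015). Theorem 3.5 of the last paper, which tests uniformly chosen coordinates of a binary vector, is the closest to our Lemma 4. Algebraic forms of the idea appear in Chvátal (1979) and in Schmidt, Siegel, and Srinivasan (1995). We draw the coordinates in proportion to the scores, which handles arbitrary scoring rules and sampling without replacement in one step. Treating the optimal solution in expectation is a familiar step in learning theory. Our contribution is the resulting proof of the online theorem, not these general techniques.

For the adversarial model we use the inputs of Oren and Lucier, with growth rate 2. Summing the guarantee over all of these inputs is a standard device in online search (see El-Yaniv et al. 2001). A related commitment problem was studied by Awerbuch et al. (1996).

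## Preliminaries

There is a set $A$ of $m$ candidates, a set $N$ of $n$ agents, and a budget $1\le k\le m$. A positional scoring rule is a vector $\mathbf v$, scaled so that $1=v(1)\ge\dots\ge v(m)\ge0$. If agent $i$ ranks candidate $a$ in position $j$, her score for it is $F_i(a)=v(j)$. For $S\subseteq A$ and $T\subseteq N$, let
$$F_i(S)=\max_{a\in S}F_i(a),\qquad F_T(S)=\sum_{i\in T}F_i(S),$$
with $F_i(\emptyset)=0$. A *slate* is a set of $k$ candidates, so there are at most $m^k$ slates. Fix a slate $S^*$ maximizing $F_N$, and write $OPT=F_N(S^*)$.

**The online problem.** An algorithm $\mathcal A$ knows $A$, $\mathbf v$, $k$ and $n$, and sees the rankings one at a time. After each one it may permanently select further candidates, up to $k$ in total. The current agent then receives her score for the selected set. The sum of the scores received is $V(\mathcal A)$.

The procedure $Greedy(T,k)$ starts from the empty set and, $k$ times, adds a new candidate that increases $F_T$ the most. Let $\alpha=1-(1-\frac1k)^k$, which is at least $1-\frac1e$.

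**Fact 1.** *(a) $OPT\ge kn/m$. (b) If $G=Greedy(T,k)$, then $F_T(G)\ge\alpha F_T(S^*)$.*

*Proof.* (a) A uniformly random slate contains any given agent's first choice with probability $k/m$.

(b) For every set $S$ and agent $i$,
$$F_i(S^*)-F_i(S)\le\sum_{a\in S^*}\big(F_i(S\cup\{a\})-F_i(S)\big),$$
because all terms are non-negative and the term of her favorite member of $S^*$ already suffices. Summing over $T$ shows that each greedy step gains at least $1/k$ of the current gap $F_T(S^*)-F_T(S)$. After $k$ steps the gap is at most $(1-\frac1k)^kF_T(S^*)$. □

## The Adversarial Input Model: A Lower Bound

We first show why some assumption on the order is needed. Nothing in this section is used in the proof of the main theorem.

**Proposition 2.** *Let $k=1$, $\mathbf v=(1,0,\dots,0)$ and $n\ge m\ge8$, and put $\ell=\lfloor\log_2m\rfloor-2$. For every randomized online algorithm there is a fixed input on which $E[V(\mathcal A)]\le\frac3\ell\,OPT$.*

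*Proof.* Let $d=\lceil n/m\rceil$. For $i\le\ell$, block $i$ consists of $2^id$ identical agents whose first choice is the $i$th candidate. Together the blocks have fewer than $2^{\ell+1}d\le n$ agents. Input $I_j$ consists of blocks $1,\dots,j$, padded to length $n$ by a tail in which each candidate is ranked first at most $d$ times.

We may assume that a candidate is selected only when the current agent ranks it first, as postponing until then loses nothing. The probability $x_i$ of selecting during block $i$ is the same on all $I_j$ with $j\ge i$, and so $\sum_i x_i\le1$. On $I_j$ the expected value is at most $d+\sum_{i\le j}x_i2^id$, while $OPT\ge2^jd$. The $\ell$ ratios therefore add up to at most
$$\sum_{j=1}^{\ell}\Big(2^{-j}+\sum_{i\le j}x_i2^{i-j}\Big)\le1+2\sum_ix_i\le3,$$
and one of them is at most $3/\ell$. □

## The Random Order Model

From now on the preferences are arbitrary and the arrival order is uniformly random. Let $\mathcal A$ be the algorithm of Oren and Lucier, with its sample size rounded to an integer.

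> **Algorithm 1: Sample, then select greedily**
>
> 1. Set $t=\lceil n^{2/3}(\log n+k\log m)\rceil$.
> 2. Select nothing for the first $t$ agents, and call their set $T$.
> 3. Compute $G=Greedy(T,k)$.
> 4. Offer $G$ to all remaining agents.

**Theorem 3** (Oren and Lucier 2014)**.** *Fix $\epsilon>0$. If $m<n^{1/3-\epsilon}$, then*
$$E[V(\mathcal A)]\ge\Big(1-\big(\tfrac{k-1}{k}\big)^k-o(1)\Big)OPT.$$
*The $o(1)$ term tends to zero as $n\to\infty$, uniformly over $m$, $k$, the scoring rule and the preferences.*

The proof uses one lemma, which says that no way of choosing a slate can make it look much better on the sample than it really is.

**Lemma 4.** *Let $T$ be a uniformly random set of $t$ agents, where $1\le t\le n$, and let $G$ be a slate that may depend on $T$ in any way. For a positive integer $s$, put $p=t/n$, $r=ks$ and $q=p\,(mn)^{1/s}$. Then*
$$E[F_T(G)]\le q\,E[F_N(G)]+r.$$

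*Proof.* Independently of $T$ and $G$, let each slate $S$ with $F_N(S)>0$ draw $r$ independent *witnesses*, each equal to agent $i$ with probability $F_i(S)/F_N(S)$. Call $S$ *lucky* if its witnesses are distinct and all belong to $T$.

First fix the witnesses. Any $r$ distinct agents all belong to $T$ with probability $\frac tn\cdot\frac{t-1}{n-1}\cdots\frac{t-r+1}{n-r+1}\le p^r$. Hence
$$\Pr[\text{some slate is lucky}]\le m^kp^r\le q^r/n.$$

Now fix $T$ and $G$ instead, and suppose that they satisfy the event
$$B:\quad F_T(G)>q\,F_N(G)+r-1.$$
Then $F_N(G)>0$, so $G$ has witnesses, which we reveal one at a time. Those already revealed account for at most $r-1$ of the score $F_T(G)$. The next one is therefore a new member of $T$ with probability at least $q$, and $G$ is lucky with probability at least $q^r$.

Comparing the two bounds gives $\Pr[B]\le1/n$. The lemma follows by taking expectations in $F_T(G)\le qF_N(G)+r-1+n\mathbf 1_B$. □

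*Proof of Theorem 3.* Consider any sample size $1\le t\le n$ and any positive integer $s$, with $p,q,r$ as in Lemma 4. Each agent is sampled with probability $p$, so Fact 1(b) gives
$$E[F_T(G)]\ge\alpha\,E[F_T(S^*)]=\alpha p\,OPT.$$
The algorithm earns $V(\mathcal A)=F_N(G)-F_T(G)$. If $q\le1$, Lemma 4 yields
$$E[V(\mathcal A)]\ge\Big(\frac1q-1\Big)E[F_T(G)]-\frac rq\ge\alpha\Big(\frac pq-p\Big)OPT-\frac rp.$$
If $q>1$, the last expression is negative, so it is still a lower bound. Now $p/q=(mn)^{-1/s}\ge1-\frac{\ln(mn)}s$, and Fact 1(a) gives $r/p=ksn/t\le\frac{sm}t\,OPT$. Therefore
$$\frac{E[V(\mathcal A)]}{OPT}\ \ge\ \alpha-\frac{\ln(mn)}s-\frac tn-\frac{sm}t.\tag{1}$$

In Algorithm 1 we have $n^{2/3}\le t=O(n^{1-\epsilon}\log n)$, because $k\le m<n^{1/3-\epsilon}$. In particular, $t\le n$ for large $n$. With $s=\lceil n^{1/3}\rceil$, each of the three error terms in (1) is $O(n^{-\epsilon}\log n)$. □

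Since (1) holds for every sample size, we can also balance its three terms.

**Corollary 5.** *Let $n\ge3$ and $\delta=(m\ln(mn)/n)^{1/3}\le1$. With sample size $t=\lceil\delta n\rceil$, Algorithm 1 satisfies $E[V(\mathcal A)]\ge(\alpha-5\delta)OPT$. In particular, it is $(\alpha-o(1))$-competitive whenever $m=o(n/\log n)$.*

*Proof.* Take $s=\lceil\ln(mn)/\delta\rceil$. Both $\delta n$ and $\ln(mn)/\delta$ are at least 1, so rounding up at most doubles them. The error terms in (1) are then at most $\delta$, $2\delta$ and $2\delta$. □

**Remark** The greedy algorithm enters only through Fact 1(b). As in the original paper, line 3 may therefore use any offline approximation algorithm, with its ratio in place of $\alpha$. For $k=1$, or with exact optimization on the sample, the competitive ratio is $1-o(1)$. The proof also allows each agent her own scores in $[0,1]$, as long as they are revealed on arrival and her first choice has score 1.

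## Conclusions and Future Directions

The random order guarantee for online budgeted social choice follows from the greedy inequality, linearity of expectation, and two estimates of the probability that some slate is lucky. Lemma 4 uses nothing about slates beyond their number and the fact that individual scores lie in $[0,1]$. It therefore applies equally to sets of $k$ candidates that must satisfy further constraints, such as independence in a matroid.

We have not shown that the rate in Corollary 5 is optimal. It would be interesting to know whether filling the slate gradually gives a better rate than committing to all $k$ candidates at once.
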